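\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}

\newcommand{\pspace}{\mathrm{PSPACE}}
\newcommand{\ph}{\mathrm{PH}}
\newcommand{\Sig}[1]{\Sigma^p_{#1}}
\newcommand{\Pii}[1]{\Pi^p_{#1}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\MC}{\mathit{MC}}

\title{On the limits of preprocessing in symbolic model checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model checker can do part of its work off-line and store the outcome in a
data structure. Ferrara, Liberatore and Schaerf proved that, if
$\pspace\not\subseteq\Sig2\cap\Pii2$, a polynomial structure cannot always tell
which initial states of a model satisfy a formula. Under the same assumption we
determine, up to an additive term, how many states it can settle. For every
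polynomial-time on-line algorithm, every $c$, and infinitely many $n$, there is
a model with $2^n$ initial states, whose size is a fixed polynomial in $n$, such
that no structure of $\ell\le n^c$ bits lets the algorithm list the answers for
$\ell+n$ states. A plain table lists $\ell$.

It follows, under that assumption, that polynomial preprocessing fails even
when the model and the formula are both compiled, each by its own compiler. For
formulae specified by $n$ bits and structures of size $n^c$, it still fails, for
infinitely many $n$, if the compilers exchange $n-c\log n-3$ bits, while
$\lceil n-c\log n\rceil$ bits are enough. We also determine which circuit lower
bounds can replace the assumption when the compilers do not communicate. It is
enough that PSPACE lacks circuits of size $2^{n^\gamma}$ for every $\gamma<1$.
For each single $\gamma<1$ there is an oracle relative to which that bound is
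not enough.
\end{abstract}

\section{Introduction}

The input of a model checker \cite{CGP} has two parts: a model, which describes
a system, and a temporal formula, which describes a requirement. The two parts
are often written at different times, and each is used many times. It is
therefore reasonable to spend much time on one of them in advance, provided that
what has to be stored is of moderate size.

Ferrara, Liberatore and Schaerf \cite{FLS} studied this possibility. They showed
that the problem stays PSPACE-hard if the model is compiled into a polynomial
data structure, and also if the formula is. They deduced that the set of legal
initial states, those that satisfy the formula, does not always have a
polynomial BDD of any kind, unless $\pspace\subseteq\Sig2\cap\Pii2$. They gave a
similar conditional statement for all representations that can be evaluated
within the polynomial hierarchy.

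These results leave room for preprocessing in two directions. First, a tool may
keep both a compiled model and a database of compiled properties. The hardness
proofs put the whole difficulty in the part that is not compiled, so they say
nothing about this case. Second, a structure that cannot represent all the legal
states might represent very many of them. Partitioned BDDs \cite{NJFS} and dense
under-approximations \cite{RS} are based on this hope.

In this paper we show that, in the worst case, there is almost no room in either
direction. The main theorem uses the assumption
$\pspace\not\subseteq\Sig2\cap\Pii2$. It says that on some models with $2^n$
initial states, a structure of polynomial length $\ell$ yields in polynomial
time the answers for fewer than $\ell+n$ states. This is so even if the compiler
chooses the states, and even if $\ell$ is far larger than the model. The
corresponding statement for on-line algorithms at all levels of the polynomial
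hierarchy is equivalent to $\pspace\neq\ph$.

We apply the theorem to the case in which both parts are compiled. We let the
two compilers communicate, and find within four bits how much communication they
need on reachability formulae, for infinitely many input sizes. The best they
can do is to send almost all of the formula to the compiler of the model, which
then writes a table.

The theorem also gives exponential lower bounds, although the assumption is only
about polynomial time. If the initial states are split into subcubes, and a
polynomial circuit is used on each, the total size is $\Omega(2^n)$. Assuming
$\pspace\not\subseteq\Sig3\cap\Pii3$, a circuit of polynomial length $\ell$ that
accepts only legal states accepts at most $\ell+n$ of them. All these bounds
hold for infinitely many $n$. The hard models are shown to exist but are not
exhibited, and they may depend on the on-line algorithm and on the polynomial
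that bounds $\ell$. The polynomial that bounds their size depends on neither.

Finally, we ask whether the assumption can be changed. When only one part is
compiled, $\pspace\not\subseteq\mathrm{P/poly}$ is all that is needed. We
construct oracles relative to which PSPACE needs circuits of size
$2^{n^{0.99}}$, so that neither part can be compiled alone, and yet compiling
both makes model checking polynomial. The exponent $0.99$ can be replaced by any
constant below $1$, and we prove that it cannot be replaced by $1-o(1)$.

\section{Preliminaries}

\subsection{Model Checking}

A transition system, or model, is a triple $M=(V,I,\varrho)$. Here $V$ is a set
of Boolean variables, whose assignments are the states, the formula $I$ over $V$
selects the initial states, and the formula $\varrho$ over $V\cup V'$ relates a
state to its successors. For an LTL formula $\varphi$ we write
$\MC(M,\varphi)=1$ if some computation of $M$ satisfies $\varphi$, and
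$\MC(M,\varphi)=0$ otherwise. This problem is in PSPACE. Our lower bounds use a
single transition system, which is a special case of both synchronous and
interleaved composition. The only temporal operator they use is $F$
(eventually).

\begin{definition}
An \emph{$n$-input model} is a transition system whose variables include
$x_1,\dots,x_n$ and $g$, in which every state has exactly one successor, and in
which $I$ is a conjunction of literals fixing all variables except
$x_1,\dots,x_n$. Its initial states are identified with the strings
$s\in\bits^n$. The \emph{verdict} $v_M(s)$ is $1$ if the computation from $s$
satisfies $Fg$, and $0$ otherwise. In the first case $s$ is \emph{legal}.
\end{definition}

For $s\in\bits^n$, let $\varphi_s$ be the conjunction of $Fg$ with the $n$
literals that describe $s$. If $M$ is an $N$-input model and $u\in\bits^{N-n}$,
let $M_u$ be the $n$-input model obtained by adding to $I$ the literals that set
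the last $N-n$ inputs to $u$. Then
\begin{equation}\label{split}
\MC(M_u,\varphi_s)=v_M(su).
\end{equation}
In this way an initial state can be divided between the model and the formula.
Sizes of models, formulae and data structures are measured in bits, and
logarithms are in base two unless another base is shown.

\subsection{Programs as Transition Systems}

We fix a universal Turing machine $U$ that simulates every machine with a
constant factor overhead in space.

\begin{definition}
A Boolean function $f$ is \emph{$r$-simple} if there is a program $\pi$ of at
most $r$ bits such that $U(\pi,z)$ outputs $f(z)$ within space $r$, for every
$z$ in the domain of $f$. A string $w$ is $r$-simple if the function that maps
$j$, written in binary, to the $j$th bit of $w$ is $r$-simple.
\end{definition}

A configuration of $U$ in space $r$ can be stored in polynomially many Boolean
variables, and the next value of each is a short formula of the current values.
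We let $g$ become true when $U$ halts with output $1$. This is the usual proof
that reachability is PSPACE-hard, and it gives the following.

\begin{property}\label{encode}
From $\pi$, $r$ and $n$ one can build, in time polynomial in $|\pi|+r+n$, an
$n$-input model in which $s$ is legal if and only if $U(\pi,s)$ outputs $1$
within space $r$.
\end{property}

\subsection{Complexity and Compilability}

An algorithm is of \emph{level $i$} if it is deterministic and runs in
polynomial time with an oracle in $\Sig i$. Level $0$ is ordinary polynomial
time. It suffices for evaluating BDDs of all kinds, as well as Boolean
Expression Diagrams (BEDs) and Reduced Boolean Circuits (RBCs). The assumption
we use against algorithms of level $i$ is
\[
H_i:\qquad \pspace\not\subseteq\Sig{i+2}\cap\Pii{i+2}.
\]
Thus $H_0$ is the assumption of the theorem on BDDs in \cite{FLS}, and
$\pspace\ne\ph$ holds if and only if all the $H_i$ do.

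In compilability theory \cite{CDLS} one part of an instance is preprocessed,
with no bound on time and a polynomial bound on the size of the result. We allow
this for both parts.

\begin{definition}
Let $\mathcal M$ be a finite set of models, $\Phi$ a finite set of formulae, and
$D$ an algorithm. A \emph{two-sided preprocessing} of $\mathcal M\times\Phi$ for
$D$, of size $\ell$ and communication $k$, is a deterministic protocol between
two compilers of unlimited power. One is given $M\in\mathcal M$ and the other
$\varphi\in\Phi$. They exchange at most $k$ bits, and then output strings
$\alpha$ and $\beta$, respectively, of $\ell$ bits each. It is required that
\[
D(M,\varphi,\alpha,\beta)=\MC(M,\varphi).
\]
Model checking is \emph{separately compilable} if there is a polynomial-time $D$
such that, for every $m$, the models and formulae of size at most $m$ have a
two-sided preprocessing for $D$ of size polynomial in $m$ and communication $0$.
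\end{definition}

Preprocessing of the model alone, or of the formula alone, is the case in which
$k=0$ and $D$ ignores one of the two strings.

We need a theorem of Allender, Buhrman, Kouck\'y, van Melkebeek and Ronneburger.
They express it by means of the space-bounded Kolmogorov complexity $KS(w)$. Up
to a constant factor and an additive $O(\log|w|)$, this is the least $r$ for
which $w$ is $r$-simple.

\begin{proposition}[\cite{ABKMR}]\label{random}
Let $R\in\pspace$ and $\varepsilon>0$. Suppose that, for all large $N$, the set
$R$ contains at least half of the strings of length $N$, and contains no
$N^\varepsilon$-simple string of length $N$. Then $\pspace=\mathrm{ZPP}^R$.
\end{proposition}

The theorem is most often quoted for the set of all strings of high complexity,
but its proof uses only the properties listed here. They make $R$ a
distinguisher for the generator of \cite{IW,TV07}, whose outputs are simple, and
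this gives $\pspace\subseteq\mathrm{BPP}^R$. They also make the members of $R$
hard truth tables for circuits with $R$-gates, and this gives
$\mathrm{BPP}^R=\mathrm{ZPP}^R$ by \cite{KvM}.

\section{Results}

We consider three questions.
\begin{enumerate}
\item How many verdicts can be obtained from a polynomial data structure, and
does it help to compile both the model and the formula? This is the subject of
Section~\ref{pre}.
\item How large are the representations of the legal states that are
partitioned, approximate, or stored in pages? This is the subject of
Section~\ref{size}.
\item Which circuit lower bounds exclude separate compilation? This is the
subject of Section~\ref{hyp}, which does not depend on the other two.
\end{enumerate}

\subsection{Preprocessing Model Checking}\label{pre}

Let $E$ be an algorithm that receives an $n$-input model $M$ and a string $d$,
and outputs a list of pairs. We say that $d$ \emph{settles $t$ states} of $M$ if
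the first $t$ pairs in $E(M,d)$ have the form $(s,v_M(s))$, for $t$ distinct
initial states $s$. Nothing is assumed about how $d$ was computed or about which
states are listed.

\begin{theorem}\label{main}
There is a polynomial $p$ with the following property. Assume $H_i$, let $E$ be
an algorithm of level $i$, and let $c$ be a positive integer. For infinitely
many $n$ there is an $n$-input model of size at most $p(n)$ for which no string
$d$ of at most $n^c$ bits settles $|d|+n$ states.
\end{theorem}

\begin{proof}
A random polynomial of high degree would give verdicts with this property, but
its coefficients do not fit in the model. We show that they can be replaced by
the output of a short program.

For a length $N$, let $n=\lfloor N^{1/(c+2)}\rfloor$ and $T=n^c+n$. We only
consider large $N$, so that $Tn\le N$. We identify $\bits^n$ with the field of
$2^n$ elements, which can be constructed in polynomial time \cite{Shoup}. Given
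$w\in\bits^N$, let $w_0,\dots,w_{T-1}$ be its first $T$ blocks of $n$ bits, and
define
\[
h_w(s)=\text{the first bit of }\sum_{j<T}w_js^j .
\]
If $w$ is uniformly random, the values of $h_w$ at any $T$ distinct points are
independent uniform bits, by interpolation \cite{Joffe}.

For each program $\pi$ of at most $n/2$ bits we define a model $M^\pi$. Consider
the procedure that evaluates $h_w(s)$ by Horner's rule and, whenever it needs a
bit of $w$, runs $\pi$ in space $n/2$ to obtain it. This procedure stores a few
field elements and an index of $O(c\log n)$ bits. For large $n$ its description
has at most $n$ bits, and its space is bounded by a polynomial that does not
depend on $c$. Let $M^\pi$ be the model that Property~\ref{encode} builds from
it. For large $n$ the size of $M^\pi$ is at most $p(n)$, where $p$ is
independent of $c$ and $E$. If $\pi$ witnesses that $w$ is $(n/2)$-simple, then
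$v_{M^\pi}=h_w$.

Call $w$ \emph{weak} if there are $\pi$ and $d$, with $|\pi|\le n/2$ and
$|d|\le n^c$, such that the first $|d|+n$ pairs in $E(M^\pi,d)$ have the form
$(s,h_w(s))$ for distinct states $s$. This definition does not require $\pi$ to
generate $w$. Weakness can therefore be checked by guessing $\pi$ and $d$,
running $E$, and evaluating $h_w$ directly from $w$. Hence the set $R$ of the
strings that are not weak is in $\Pii{i+1}$.

For fixed $\pi$ and $d$, the list $E(M^\pi,d)$ does not depend on $w$. Since
$|d|+n\le T$, this pair witnesses the weakness of a random $w$ with probability
at most $2^{-|d|-n}$. The fraction of weak strings is thus at most
\[
2^{n/2+1}\sum_{\ell=0}^{n^c}2^{\ell}\,2^{-\ell-n}
=(n^c+1)\,2^{1-n/2},
\]
which is below $1/2$ for large $N$.

Suppose that the conclusion of the theorem fails. Then, for all large $n$, every
$M^\pi$ has a string $d$ of at most $n^c$ bits that settles $|d|+n$ states. If
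$w$ is $(n/2)$-simple by means of $\pi$, then $\pi$ and this $d$ show that $w$
is weak. As $n/2\ge N^{1/(c+3)}$ for large $N$, Proposition~\ref{random} applies
to $R$. It gives
$\pspace=\mathrm{ZPP}^R\subseteq\Sig{i+2}\cap\Pii{i+2}$, contrary to $H_i$.
\end{proof}

The bound is optimal up to the additive term $n$, because a table of $\ell$
verdicts settles $\ell$ states. Some assumption is also necessary. If
$\pspace=\ph$, an algorithm of some level computes the verdicts with no help
from $d$. The conclusion of Theorem~\ref{main} therefore holds at every level if
and only if $\pspace\neq\ph$.

We now let both parts be compiled. For a polynomial $p$, let $\mathcal M_n$ be
the set of the $n$-input models of size at most $p(n)$, and let
$\Phi_n=\{\varphi_s\mid s\in\bits^n\}$. There is an obvious two-sided
preprocessing of size $n^c$ and communication $\lceil n-c\log n\rceil$. The
compiler of the formula sends that many bits of $s$, and the compiler of the
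model tabulates the verdicts of the at most $n^c$ states that begin with them.
The next theorem says that saving four bits is impossible.

\begin{theorem}\label{both}
There is a polynomial $p$ with the following property. Assume $H_i$, let $D$ be
an algorithm of level $i$, and let $c$ be a positive integer. For infinitely
many $n$, every two-sided preprocessing of $\mathcal M_n\times\Phi_n$ for $D$ of
size $n^c$ has communication greater than $n-c\log n-3$. In particular, if $H_0$
holds then model checking is not separately compilable.
\end{theorem}

\begin{proof}
We define an algorithm $E$ of level $i$. On an $N$-input model $M$, it sets
$n=\lfloor N/2\rfloor$, $\ell=n^c$ and $K=8\ell$. It reads $d$ as $K$ pairs
$(u,\alpha)$ followed by $K$ pairs $(s,\beta)$, where $|u|=N-n$, $|s|=n$ and
$|\alpha|=|\beta|=\ell$. For each of the $K^2$ combinations it outputs
\[
\bigl(su,\;D(M_u,\varphi_s,\alpha,\beta)\bigr).
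\]
Since $N\le3\ell$, such a string $d$ has length $K(2\ell+N)\le40\ell^2$, which
is at most $N^{2c+1}$ for large $N$.

Apply Theorem~\ref{main} to $E$ with the exponent $2c+1$. Let $M$ be one of the
resulting models, with a large number $N$ of inputs. All the models $M_u$ belong
to $\mathcal M_n$, for a suitable polynomial $p$ that is independent of $D$ and
$c$.

Suppose there is a preprocessing of size $\ell$ and communication
$k\le n-c\log n-3$. The pairs $(u,s)$ on which the compilers of $M_u$ and
$\varphi_s$ have a given conversation form a product set $X\times Y$. There are
at most $2^k$ conversations, so one of these sets contains a fraction at least
$2^{-k}$ of all the pairs. Each of its sides then has at least $2^{n-k}\ge K$
elements.

On this set, $\alpha$ depends only on $u$ and $\beta$ only on $s$. Let $d$ list
$K$ elements of $X$ and $K$ elements of $Y$, each with its compiled string. By
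(\ref{split}), $d$ settles $K^2=64\ell^2\ge|d|+N$ states of $M$. This
contradicts the choice of $M$.
\end{proof}

\subsection{The Size of BDDs and Other Representations}\label{size}

A \emph{representation method of level $i$} is an algorithm of level $i$ that
receives a model, a string $b$ and an initial state, and says whether the state
belongs to the set denoted by $b$. A \emph{window} is a set of initial states
obtained by fixing some of the variables. In this section $p$ is the polynomial
of Theorem~\ref{main}.

\begin{theorem}\label{approx}
Fix a representation method of level $i$ and a positive integer $c$.
\begin{enumerate}
\item Assume $H_i$. For infinitely many $n$ there is an $n$-input model of size
at most $p(n)$ such that, if a representation of $\ell\le n^c$ bits agrees with
the set of legal states on a window, then the window has fewer than $\ell+3n$
states.
\item Assume $H_{i+1}$. For infinitely many $n$ there is an $n$-input model of
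size at most $p(n)$ such that the following holds for every representation of
$\ell\le n^c$ bits. If it denotes a subset of the legal states, it contains at
most $\ell+n$ states. If it denotes a superset, it excludes at most $\ell+n$
initial states.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, let $d$ consist of a window, written in $2n$ bits, and a
representation. The algorithm $E$ lists the first $|d|+n=\ell+3n$ states of the
window, if there are so many, each with the value that the representation gives
it. This algorithm is of level $i$, and we apply Theorem~\ref{main} with the
exponent $c+1$.

For the second part, let $d$ consist of a bit $e$ and a representation. The
algorithm $E$ lists the first $|d|+n=\ell+n+1$ states on which the
representation has value $e$, if there are so many, each paired with $e$. These
states are found one after another by binary search with an oracle in
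$\Sig{i+1}$. The pairs are correct if $e=1$ and the representation denotes a
subset of the legal states, or if $e=0$ and it denotes a superset. We apply
Theorem~\ref{main} at level $i+1$, with the exponent $c+1$.
\end{proof}

Suppose that the initial states of the model in the first part are covered by
windows, and that the $j$th window has a correct representation of
$\ell_j\le n^c$ bits. Then $2^n<\sum_j(\ell_j+3n)$. Counting $2n$ bits for each
window, the total size is
\[
\sum_j(\ell_j+2n)>\tfrac23\,2^n,
\]
which is two thirds of the explicit table of all verdicts. By the second part,
classifying all the initial states by under- and over-approximations of at most
$n^c$ bits takes at least $2^n/(n^c+n)$ of them. For BEDs and RBCs, which are
unrestricted circuits, these two conclusions need $H_0$ and $H_1$, respectively.

A structure of superpolynomial size could still be useful if every query touched
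little of it. Suppose it consists of $S$ \emph{pages} of $n^c$ bits, each with
an address of $n$ bits. The evaluation algorithm receives the model and a state,
and requests pages by address. Each request may depend on the pages already
read.

\begin{theorem}\label{pages}
Assume $H_{i+1}$, and fix an evaluation algorithm of level $i$ and a positive
integer $c$. For infinitely many $n$ there is an $n$-input model of size at most
$p(n)$ such that, for every $q$ with $2\le q\le n$, a structure from which each
verdict is obtained by reading at most $q$ pages has more than $2^{n/q}$ pages.
\end{theorem}

\begin{proof}
We sample the pages, as in \cite{Siegel}. Let $\ell=n^c$, and let $d$ be a list
of at most $8\ell$ pages with their addresses, so that $|d|\le16\ell^2$. Say
that a state is \emph{covered} if its evaluation requests only pages in $d$. The
algorithm $E$ lists the first $|d|+n$ covered states, with the results of their
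evaluations. It is of level $i+1$. Take a model given by Theorem~\ref{main} for
$E$ and the exponent $2c+1$, with $n$ large.

Suppose that a correct structure has $S\le2^{n/q}$ pages. If $S\le8\ell$, we put
all of them in $d$, and all $2^n$ states are covered. Otherwise we choose
$8\ell$ distinct pages at random. Since $q\le\ell$, each state is covered with
probability at least $((8\ell-q)/S)^q\ge(7\ell)^q/2^n$. In both cases some $d$
covers at least $49\ell^2\ge|d|+n$ states, which is a contradiction.
\end{proof}

\subsection{The Strength of the Assumption}\label{hyp}

If the model alone, or the formula alone, can be compiled for a polynomial-time
on-line algorithm, then Property~\ref{encode} and (\ref{split}) give
$\pspace\subseteq\mathrm{P/poly}$. We now determine what remains of this
implication when both are compiled.

We also consider the question relative to an oracle $A$, which may be seen as a
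fixed library of components. Transition formulae may then contain atoms
$A(y_1,\dots,y_k)$, and programs, circuits and on-line algorithms may query $A$.
Queries count toward space, and the size of a circuit is its number of wires.
Property~\ref{encode} and the implication above hold relative to every oracle.

The first step is to replace unlimited compilers by compilers that work in
polynomial space, and to use them to halve the number of inputs of a function.

\begin{lemma}\label{half}
Suppose that model checking is separately compilable. There is an integer
$\kappa\ge2$ such that, for $r\ge\max(n,2)$, every $r$-simple function $f$ of
$n$ bits has a circuit of size at most $r^\kappa$ that uses, besides the usual
gates, gates for one $r^\kappa$-simple function $f'$ of at most
$n/2+\kappa\log r$ bits.
\end{lemma}

\begin{proof}
We use three times the following consequence of Hoeffding's inequality and the
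union bound. Given at most $2^t$ events in a probability space, where $t\ge1$,
there is a list of $O(t/\eta^2)$ points on which the frequency of each event is
within $\eta$ of its probability. We call it an $\eta$-sample. In this proof,
``polynomial'' means bounded by a fixed polynomial in $r$.

Let $h=\lceil n/2\rceil$, and regard $f$ as a function on
$\bits^h\times\bits^h$. Let $\mathbb F$ be the smallest field of characteristic
two with at least $2h+2$ elements. The multilinear extension
$\hat f:\mathbb F^h\times\mathbb F^h\to\mathbb F$ of $f$ can be computed in
polynomial space. By Property~\ref{encode} and (\ref{split}), each bit of
$\hat f(u,s)$ is the answer to a model checking instance of polynomial size,
whose model does not depend on $s$ and whose formula is $\varphi_s$.

Let $\alpha(u)$ consist of these models and their compiled strings, and let
$\beta(s)$ consist of $\varphi_s$ and its compiled string. We pad both to a
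polynomial length $L$. There is a circuit $C$ of polynomial size such that
\[
C(\alpha(u),\beta(s))=\hat f(u,s)\qquad\text{for all }u,s\in\mathbb F^h.
\]
We replace $\alpha$ and then $\beta$. Let $\eta=1/(16(2h+1))$; all probabilities
are uniform.

For $u\in\mathbb F^h$ and $a\in\bits^L$, consider the event
$C(a,\beta(s))\ne\hat f(u,s)$, for random $s$. Fix an $\eta$-sample for all
these events. Let $\alpha^*(u)$ be the first $a$ that makes no error on the
sample; one exists, because $\alpha(u)$ makes none. Then, for every $u$,
\[
\Pr_s\bigl[C(\alpha^*(u),\beta(s))\ne\hat f(u,s)\bigr]\le\eta .
\]
For $s\in\mathbb F^h$ and $b\in\bits^L$, consider the event
$C(\alpha^*(u),b)\ne\hat f(u,s)$, for random $u$. Fix an $\eta$-sample for all
these events, and let $\beta^*(s)$ be the first $b$ with the fewest errors on
it. For each $s$, the error probability of $\beta^*(s)$ exceeds that of
$\beta(s)$ by at most $2\eta$. Averaging over $s$, we get
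\[
\Pr_{u,s}\bigl[C(\alpha^*(u),\beta^*(s))\ne\hat f(u,s)\bigr]\le3\eta .
\]
A program of polynomial length can contain $C$, the program for $f$, the two
samples, and the values of $\beta$ on the first sample. It computes $\alpha^*$
and $\beta^*$ in polynomial space by exhaustive search.

It remains to correct the errors, which we do along lines as in \cite{BF}. Fix a
set $\Lambda$ of $2h+1$ nonzero elements of $\mathbb F$. Let $y,z\in\bits^h$,
and choose a direction $(u,s)$ at random. For $\lambda\in\Lambda$ the point
$(y+\lambda u,z+\lambda s)$ is uniform. With probability at least
$1-3\eta(2h+1)>3/4$, all the values
\[
C\bigl(\alpha^*(y+\lambda u),\,\beta^*(z+\lambda s)\bigr),
\qquad\lambda\in\Lambda,
\]
agree with $\hat f$. Along the line, $\hat f$ is a polynomial in $\lambda$ of
degree at most $2h$, so in that case interpolation at $\lambda=0$ gives
$f(y,z)$. A $(1/8)$-sample provides $O(h)$ directions such that, for every
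$(y,z)$, most of them give the right value.

For $y\in\bits^h$, form the list of the strings $\alpha^*(y+\lambda u)$ and
$\beta^*(y+\lambda s)$, for these directions and all $\lambda\in\Lambda$. Let
$f'(y,j)$ be the $j$th bit of this list, or $0$ if $j$ is out of range. The list
has polynomial length, so $f'$ has $h+O(\log r)$ inputs, and $f'$ is
$r^{O(1)}$-simple. A circuit of polynomial size reads the lists of $y$ and $z$
through $f'$, applies $C$, interpolates, and takes the majority.
\end{proof}

\begin{theorem}\label{subexp}
If model checking is separately compilable, there is a $\gamma<1$ such that
every language in $\pspace$ has circuits of size at most $2^{n^\gamma}$ for all
large $n$. This holds relative to every oracle.
\end{theorem}

\begin{proof}
On inputs of length $n$, a language in PSPACE is an $r$-simple function $f_0$,
where $n\le r\le n^{O(1)}$. Repeated use of Lemma~\ref{half} gives functions
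$f_1,f_2,\dots$ such that $f_j$ is $r_j$-simple, where $r_j=r^{\kappa^j}$. If
$n_j$ is the number of inputs of $f_j$, then
$n_{j+1}\le n_j/2+\kappa^{j+1}\log r$. By induction $n_j\le r_j$, as the lemma
requires, and
\[
n_j\le n/2^j+2\kappa^j\log r .
\]
We compute $f_j$ by a circuit of size $O(2^{n_j})$, substitute this circuit in
that of $f_{j-1}$, and so on. The result is a circuit for $f_0$ of size
$O(r_1\cdots r_j\,2^{n_j})$. The logarithm of this size is at most
$n/2^j+4\kappa^j\log r+O(1)$.

For $j=\lfloor\log n/\log2\kappa\rfloor$ this is $O(n^{\gamma_0}\log n)$, where
$\gamma_0=\log\kappa/\log2\kappa<1$. Any $\gamma$ strictly between $\gamma_0$
and $1$ will do. No step of this proof or of the lemma is affected by an oracle.
\end{proof}

The conclusion of Theorem~\ref{subexp} is much weaker than
$\pspace\subseteq\mathrm{P/poly}$. The following example shows that no argument
valid for all oracles can lower the exponent.

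\begin{theorem}\label{oracle}
For every $\gamma$ with $0<\gamma<1$ there is an oracle $A$ relative to which
model checking is separately compilable, while some language in $\pspace^A$
requires circuits of size greater than $2^{n^\gamma}$ for infinitely many $n$.
\end{theorem}

\begin{proof}
Every model and every formula will have a secret key, and the oracle will solve
an instance for anyone who presents both keys. Choose $\delta$ with
$\gamma<\delta<1$, and an integer $a\ge2$ with $\delta(1+\log_a3)<1$. Let
$m_1=100$ and $m_{j+1}=m_j^a$. For each $j$ and each $z\in\bits^{m_j}$, choose
the key $\tau_j(z)\in\bits^{3m_j}$ uniformly and independently.

Layer $j$ of the oracle has two kinds of strings, where $|z|=|z'|=m_j$ and
$|t|=|t'|=3m_j$.
\begin{itemize}
\item[-] The \emph{test string} $zt$ is in $A$ if and only if $t=\tau_j(z)$.
\item[-] The \emph{answer string} $ztz't'$ is in $A$ if and only if
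$t=\tau_j(z)$, $t'=\tau_j(z')$, and $z$ and $z'$ are padded encodings of a model
$M$ and a formula $\varphi$ such that $\MC(M,\varphi)=1$ relative to $A$.
\end{itemize}
No other string is in $A$. The kind and the layer of a string are determined by
its length. A model encoded in $m_j$ bits only queries strings of length at most
$m_j$, and these are shorter than the strings of layer $j$. So $A$ is well
defined, and the values $\MC(M,\varphi)$ used in layer $j$ depend only on the
keys of the lower layers.

Model checking is separately compilable relative to $A$. For inputs of size at
most $m$, both compilers take the least $j$ with $m_j>m$, so that $m_j$ is
polynomial in $m$. Each outputs its padded input and the key of it. The on-line
algorithm makes one query.

The hard language consists of the pairs $(z,k)$ such that $|z|=m_j$ for some $j$
and the $k$th bit of $\tau_j(z)$ is $1$. It is in $\pspace^A$, since a key can
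be found by trying all test strings. Fix a large $j$, and let $m=m_j$ and
$T=\lfloor2^{m^\delta}\rfloor$. The pairs with $|z|=m$ have length
$n=m+O(\log m)$. From a circuit of size $2^{n^\gamma}$ for this length, we would
obtain a circuit $C$ that computes $\tau_j$ and is described in at most $T$
bits. We show that such a $C$ exists with probability at most $T\,2^{1-T}$.
These bounds have a finite sum over $j$, so the theorem follows by the
Borel--Cantelli lemma.

The difficulty is that answers in a high layer may reveal keys of lower layers.
We bound the number of keys obtained in each layer, from the top down.

The \emph{run} of $C$ evaluates it on all $z\in\bits^m$ in order, and after each
evaluation queries the test string $z\,C(z)$. It makes at most
$Q=2^m(T+1)\le2^{2m}$ queries, all of length at most $T$. Each query to a layer
proposes one or two pairs $(z,t)$. A key of layer $l$ is \emph{found} if the
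pair $(z,\tau_l(z))$ is proposed. Let $J$ be the last layer with $m_J\le T$; no
higher layer is queried. For $j\le l\le J$ put
\[
B_l=(2T)^{3^{J-l}} .
\]
Since $B_J=2T$ and $B_l=B_{l+1}^3$, we have
\begin{equation}\label{budget}
\sum_{l<l'\le J}B_{l'}^2\le B_l-2T .
\end{equation}
Moreover $a^{J-j}\le\log T\le m^\delta$, so that
$\log B_j\le(m^\delta+1)\,m^{\delta\log_a3}<m$.

If $C$ computes $\tau_j$, its run finds all $2^m>B_j$ keys of layer $j$. Let $l$
be the highest layer, with $j\le l\le J$, in which at least $B_l$ keys are
found. By (\ref{budget}), the run queries at most $B_l-2T$ distinct answer
strings above layer $l$ in which both keys are right. Write the replies to them,
in order of first occurrence, in a string $\omega$ padded to length $B_l-2T$.

Given $C$, $\omega$, and the keys of all layers other than $l$, the run can be
replayed while using $\tau_l$ only through tests of the form ``is
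$t=\tau_l(z)$?''.
\begin{itemize}
\item[-] A query below layer $l$ is answered from the keys below $l$.
\item[-] A query in layer $l$ is answered from one or two tests and the keys
below $l$.
\item[-] A query above layer $l$ is answered from the keys of its own layer,
unless it is an answer string with both keys right. In that case the reply is
the next bit of $\omega$, or the earlier reply if the query is a repetition.
\end{itemize}
This replay is defined for every $C$ and $\omega$, if we reply $0$ once $\omega$
is exhausted, and it makes at most $2Q$ tests. We have shown that, if a circuit
for $\tau_j$ exists, then for some $l$, $C$ and $\omega$ the replay finds $B_l$
keys of layer $l$.

Now fix $l$, $C$, $\omega$ and the keys of the other layers, and let $\tau_l$ be
random. Conditioned on the earlier tests, a key not yet found is uniform among
at least $2^{3m}-2Q\ge2^{3m-1}$ values. The probability of finding $B_l$ keys is
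therefore at most
\[
\binom{2Q}{B_l}\,2^{(1-3m)B_l}\le\bigl(4Q\,2^{-3m}\bigr)^{B_l}\le2^{-B_l}.
\]
There are at most $2^{T+1}$ choices of $C$ and $2^{B_l-2T}$ choices of $\omega$.
Each layer thus contributes probability at most $2^{1-T}$, and there are at most
$T$ layers to consider.
\end{proof}

Relative to this oracle, neither the model nor the formula can be compiled alone
for a polynomial-time algorithm, and no representation with polynomial-time
evaluation keeps the legal states in polynomial size. Compiling both parts
nevertheless reduces model checking to one query. Theorem~\ref{both} is
therefore not a relativizing consequence of those negative results. Whether
$\pspace\not\subseteq\mathrm{P/poly}$ excludes separate compilation in the
absence of oracles is left open.

\section{Related Works}

The following lines of work are the closest to this paper.

\begin{enumerate}

\item Compilability. The classes and reductions are those of Cadoli, Donini,
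Liberatore and Schaerf \cite{CDLS}, and were applied to model checking in
\cite{FLS07,FLS}. Chen \cite{Chen} allows any polynomial-time computable
parameter of the instance to be compiled. In these works a single compiled
object is used for each instance, and the lower bounds say that it cannot be
polynomial and always correct. They do not bound the number of instances it can
settle.

\item Unconditional bounds for restricted representations. Exponential bounds
are known for OBDDs \cite{Bryant} and for DNNFs \cite{BCMS}, and nearly maximal
bounds for free BDDs \cite{ABCR}. The results of Section~\ref{size} are
conditional, but apply to all representations with efficient evaluation,
including unrestricted circuits.

\item Strong forms of hardness.
\begin{enumerate}
\item Feige and Lund \cite{FL} showed that computing the permanent over a large
field on even an exponentially small fraction of the matrices collapses the
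polynomial hierarchy. Such a fraction still contains exponentially many inputs,
while Theorem~\ref{approx} allows only $\ell+n$.
\item Hardness condensation \cite{BS}, incompressible functions \cite{AASY} and
functions that are hard to sample \cite{SS} have aims similar to
Theorem~\ref{main}. The last two are computable in polynomial time and are built
from exponential hardness assumptions. Our verdicts take polynomial space, and
the assumption is only a separation of classes.
\item The proof of Theorem~\ref{main} combines known tools. Bounded independence
was used against all small circuits by Trevisan and Vadhan \cite{TV00}.
Replacing a random object by a pseudorandom one, when the desired property lies
in the polynomial hierarchy, is the method of Klivans and van Melkebeek
\cite{KvM}. The collapse itself comes from \cite{ABKMR}.
\end{enumerate}

\item Separate preprocessing of two inputs. This setting occurs in graph
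complexity \cite{PRS}, in adjacency labeling \cite{KNR}, where Chandoo
\cite{Chandoo} studied the complexity of the decoder, and in algorithms for edit
distance \cite{GRS}. We know of no earlier result that derives its impossibility
for a PSPACE problem from a separation such as $H_0$, or that determines the
circuit hardness needed for it.

\item The techniques of Section~\ref{hyp}. Choosing a short string that is
consistent with a sample is Occam's razor \cite{BEHW}. Repeated compression of a
truth table was used by Korten \cite{Korten}. Hiding answers behind secret
strings goes back at least to Wilson \cite{Wilson}, and counting arguments for
circuits with a random oracle to Gennaro and Trevisan \cite{GT}. In
Theorem~\ref{oracle} the keys work in pairs, so that $B$ keys in one layer open
$B^2$ answers about the layers below. This squaring is the counterpart of the
halving in Lemma~\ref{half}.

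\end{enumerate}

\end{document}
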